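# A SHORT CONVERGENCE PROOF FOR THE HYBRID NEWTON METHOD FOR BOX CONSTRAINED VARIATIONAL INEQUALITIES WITH UNIFORM P-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Kanzow and Fukushima studied a Newton method, globalized by the D-gap function, for variational inequalities over a box. For a continuously differentiable uniform P-function with locally Lipschitz Jacobian, they showed that it converges globally and quadratically. We give a short, self-contained proof. One elementary perturbation inequality bounds the level sets, provides the local error bound, and estimates the error of the Newton step. The theory of regular solutions and Josephy's convergence theorem are not needed. Without the Lipschitz assumption, the same proof gives superlinear convergence.

**Key words:** Variational inequality, box constraints, uniform P-function, D-gap function, Josephy-Newton method, rate of convergence.

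## 1 Introduction

Fix a box $X=\{x\in\Re^n \mid l_i\le x_i\le u_i,\ i=1,\dots,n\}$, where $-\infty\le l_i<u_i\le+\infty$. For a mapping $F:\Re^n\to\Re^n$, we say that $x^*$ solves the variational inequality problem VIP($F$) if

$$x^*\in X \quad\text{and}\quad \langle F(x^*),y-x^*\rangle\ge0,\quad\forall\,y\in X. \tag{1}$$

Merit functions turn (1) into a minimization problem. For $t>0$ and fixed $0<\alpha<\beta$, put

$$f_t(x):=\max_{y\in X}\Big\{\langle F(x),x-y\rangle-\frac t2\|x-y\|^2\Big\},\qquad g:=f_\alpha-f_\beta. \tag{2}$$

Here $f_t$ is the *regularized gap function* of Auchmuty [1] and Fukushima [6], and $g$ is the *D-gap function* of Peng [12] and Yamashita, Taji and Fukushima [16]. Kanzow and Fukushima [9] analyzed the stationary points, level sets and error bounds of $g$ in the box constrained case. Later developments are described in [5, 10].

Peng and Fukushima [13] used $g$ to globalize Josephy's Newton method [8]. Peng, Kanzow and Fukushima [14, Corollary 3.2 and Theorem 3.6] then proved that, on a box, this algorithm converges globally and quadratically if $F$ is a uniform P-function with locally Lipschitz Jacobian. They also stated, without proof, a superlinear rate for continuously differentiable uniform P-functions [14, Theorem 3.7]. Their argument takes the line search analysis from [13] and the main properties of $g$ from [9, 16]. It then shows that the solution is regular in the sense of Robinson [15] and applies Josephy's local convergence theorem. Later local theories weaken regularity to semistability [2] or strong subregularity [3, Section 6]. To use them here, one must still verify that hypothesis, prove that the subproblems are solvable, and supply the global analysis.

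The purpose of this note is to prove all of these convergence statements of [14] directly, under the same hypotheses. We use only calculus, linear algebra and the variational characterization of the projection onto $X$. The proof is built on inequality (5) below, which compares the solutions of two variational inequalities. Applied to a translate of $F$, it gives both bounded level sets and the error bound. Applied to a linearization of $F$, it gives the rate of convergence. The existence of a solution and of every Newton step comes from minimizing a D-gap function.

Our contribution is this organization of the proof. The individual devices have precedents, which we indicate where they are used. The closest precedent for the rate estimate is the direct comparison of the Newton point with the solution, used by Pang and Chan [11] for positive definite Jacobians.

Section 2 proves the perturbation inequality and the required properties of $g$. Section 3 recalls the algorithm and proves the convergence theorems. Section 4 compares the argument with that of [14].

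## 2 Preliminaries

Throughout, $F:\Re^n\to\Re^n$ is continuously differentiable with Jacobian $J(x)=\nabla F(x)^T$, and $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. A mapping $G:\Re^n\to\Re^n$ is a *uniform P-function with modulus $\mu>0$* if

$$\max_{1\le i\le n}(p_i-q_i)(G_i(p)-G_i(q))\ge\mu\|p-q\|^2,\quad\forall\,p,q\in\Re^n.$$

Suppose $F$ has this property. Taking $p=x+sh$ and $q=x$, dividing by $s^2$ and letting $s\downarrow0$ gives, as in [14, Lemma 2.1],

$$\max_{1\le i\le n}h_i[J(x)h]_i\ge\mu\|h\|^2,\quad\forall\,x,h\in\Re^n. \tag{3}$$

Thus each linearization
$$L_x(y):=F(x)+J(x)(y-x)$$
is again a uniform P-function with modulus $\mu$.

Our main tool is a nonlinear form of [14, Lemma 2.2]. Estimates of this kind are classical for strongly monotone mappings; see, e.g., [4].

**Lemma 2.1** *Let $G,H:\Re^n\to\Re^n$, let $p$ solve VIP($G$), and let $q$ solve VIP($H$). Then*

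$$(p_i-q_i)(G_i(p)-H_i(q))\le0,\quad i=1,\dots,n. \tag{4}$$

*If $G$ is a uniform P-function with modulus $\mu$, then*

$$\mu\|p-q\|\le\|G(q)-H(q)\|. \tag{5}$$

**Proof** Replacing the $i$th coordinate of $p$ by $q_i$ gives a point of $X$, so $G_i(p)(q_i-p_i)\ge0$. Likewise $H_i(q)(p_i-q_i)\ge0$. Adding these yields (4). If $G$ is a uniform P-function, then (4) gives
$$\mu\|p-q\|^2\le\max_i\,(p_i-q_i)(G_i(p)-G_i(q))\le\max_i\,(p_i-q_i)(H_i(q)-G_i(q)).$$
The right-hand side is at most $\|p-q\|\,\|G(q)-H(q)\|$. $\square$

Let $\Pi$ be the projection onto $X$, and define the residual
$$R_t(x):=x-\Pi\big(x-t^{-1}F(x)\big).$$
The point $p=x-R_t(x)\in X$ satisfies $\langle F(x)-tR_t(x),y-p\rangle\ge0$ for all $y\in X$, by the characterization of the projection. In other words,

$$x-R_t(x)\ \text{ solves VIP}(G)\ \text{ whenever }\ G(x-R_t(x))=F(x)-tR_t(x). \tag{6}$$

The next two formulas are known from [6, 16]. We include their derivation.

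**Lemma 2.2** *The function $g$ is continuously differentiable, and for all $x\in\Re^n$,*

$$\frac{\beta-\alpha}2\|R_\beta(x)\|^2\le g(x)\le\frac{\beta-\alpha}2\|R_\alpha(x)\|^2, \tag{7}$$

$$\nabla g(x)=J(x)^T\big(R_\alpha(x)-R_\beta(x)\big)+\beta R_\beta(x)-\alpha R_\alpha(x). \tag{8}$$

*In particular, $g\ge0$, and every zero of $g$ solves VIP($F$).*

**Proof** Completing the square in (2) shows that the maximizer is $x-R_t(x)$ and that
$$f_t(x)=\frac1{2t}\|F(x)\|^2-\frac t2\operatorname{dist}\big(x-t^{-1}F(x),X\big)^2.$$
The function $\frac12\operatorname{dist}(w,X)^2=\frac12\sum_i\max\{l_i-w_i,\,0,\,w_i-u_i\}^2$ has the continuous gradient $w-\Pi(w)$. The chain rule gives $\nabla f_t=F+(J^T-tI)R_t$, and (8) follows.

Inserting the maximizer for $f_\beta$ into the definition of $f_\alpha$ gives the left inequality in (7). Exchanging their roles gives the right one. Finally, if $g(x)=0$, then $R_\beta(x)=0$, and (6) applies with $G=F$. $\square$

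The following result is a case of [9, Theorem 3.1]. The nonsingularity argument in our proof is a familiar one for P-matrices; cf. [7].

**Lemma 2.3** *If $F$ is a uniform P-function, then every stationary point of $g$ solves VIP($F$).*

**Proof** Let $\nabla g(x)=0$. We suppress the argument $x$ and put $a:=R_\alpha-R_\beta$ and $b:=\beta R_\beta-\alpha R_\alpha$. By (6), we may apply (4) to $p=x-R_\alpha$ and $q=x-R_\beta$, with the constant mappings $G\equiv F(x)-\alpha R_\alpha$ and $H\equiv F(x)-\beta R_\beta$. This gives $a_ib_i\ge0$ for all $i$. Hence
$$a=D(a+b),\qquad b=(I-D)(a+b)$$
for a diagonal matrix $D$ with entries in $[0,1]$, and (8) becomes
$$M^T(a+b)=0,\qquad M:=DJ+I-D.$$
If $Mh=0$, then for each $i$ a convex combination of $[Jh]_i$ and $h_i$ vanishes. So $h_i[Jh]_i\le0$ for all $i$, and $h=0$ by (3). Thus $M$ is nonsingular. It follows that $a+b=0$, and so $a=b=0$. Therefore $(\beta-\alpha)R_\beta=\alpha a+b=0$, and $x$ solves VIP($F$) by (6). $\square$

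Bounded level sets and error bounds for $g$ were established separately in [9, Theorem 4.1 and Lemma 5.1]. We obtain what we need of both from one estimate. To do so, we view $x-R_\beta(x)$ as the exact solution of a translated problem, a device borrowed from the theory of stability and error bounds (see [5]).

**Lemma 2.4** *If $F$ is a uniform P-function, then $g$ has bounded level sets and VIP($F$) has exactly one solution $x^*$. Moreover, there are $c_1,c_2>0$ such that*

$$c_1\|x-x^*\|^2\le g(x)\le c_2\|x-x^*\|^2\quad\text{for all } x \text{ near } x^*. \tag{9}$$

**Proof** Let $\mu$ be the modulus of $F$. Given $x$, put $r:=R_\beta(x)$. The translate $G(y):=F(y+r)-\beta r$ is a uniform P-function with the same modulus, and $x-r$ solves VIP($G$) by (6). Whenever $q$ solves VIP($H$), inequality (5) and the triangle inequality therefore give

$$\mu\|x-q\|\le(\mu+\beta)\|r\|+\|F(q+r)-H(q)\|. \tag{10}$$

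First take $H=0$ and any fixed $q\in X$. On a level set of $g$, the vector $r$ is bounded by (7). Since $F$ is continuous, (10) shows that $x$ is bounded too. Consequently $g$ has a global minimizer $x^*$, which solves VIP($F$) by Lemma 2.3. Uniqueness follows from (5) with $G=H=F$.

Now take $H=F$ and $q=x^*$. By (6) and (4) with $p=x-R_t(x)$, the $i$th component of $R_t(x)$ lies between $x_i-x_i^*$ and $t^{-1}(F_i(x)-F_i(x^*))$. As $F$ is differentiable at $x^*$, we get
$$\|R_t(x)\|=O(\|x-x^*\|)\quad\text{as } x\to x^*,\qquad t\in\{\alpha,\beta\}.$$
In particular $r\to0$, so $\|F(x^*+r)-F(x^*)\|=O(\|r\|)$, and (10) yields $\|x-x^*\|=O(\|R_\beta(x)\|)$. Together with (7), these estimates prove (9). $\square$

## 3 The Hybrid Newton Method

We consider the algorithm of [13, 14], with the stopping tolerance set to zero as in the convergence analysis of [14].

**Algorithm.**

**Step 0:** Fix $\omega,\zeta,\delta,\sigma\in(0,1)$ and $x^0\in\Re^n$. Put $k:=0$.

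**Step 1:** Terminate if $g(x^k)=0$ or $\nabla g(x^k)=0$.

**Step 2:** Seek a solution $z^k$ of VIP($L_{x^k}$). If there is one, put $d^k:=z^k-x^k$. If it satisfies

$$g(z^k)\le\zeta g(x^k), \tag{11}$$

put $\lambda_k:=1$ and pass to Step 4. Otherwise, take $d^k:=-\nabla g(x^k)$ if there is no $z^k$ or if $z^k-x^k$ fails the descent test

$$\langle\nabla g(x^k),d^k\rangle\le-\sigma\max\{\|\nabla g(x^k)\|^2,\|d^k\|^2\}. \tag{12}$$

**Step 3:** Let $\lambda_k$ be the largest $\lambda\in\{1,\omega,\omega^2,\dots\}$ with

$$g(x^k+\lambda d^k)-g(x^k)\le\delta\lambda\langle\nabla g(x^k),d^k\rangle. \tag{13}$$

**Step 4:** Put $x^{k+1}:=x^k+\lambda_kd^k$, increase $k$ by one, and return to Step 1.

Since $\sigma<1$, the direction $-\nabla g(x^k)$ also satisfies (12). Hence (12) holds whenever Step 3 is reached. It follows that $\lambda_k$ exists and that $\{g(x^k)\}$ is nonincreasing.

The first theorem is due to Peng and Fukushima [13] and is quoted as [14, Theorem 3.1]. It needs no P-property, and we prove it by a version of the usual compactness argument for Armijo's rule.

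**Theorem 3.1** *Let $F$ be continuously differentiable. If the algorithm generates an infinite sequence $\{x^k\}$, then $\nabla g$ vanishes at each of its accumulation points.*

**Proof** Suppose that $\bar x$ is an accumulation point with $\nabla g(\bar x)\ne0$. Then $\bar x$ does not minimize the nonnegative function $g$, so $g(x^k)\downarrow g(\bar x)>0$. Thus (11) holds only finitely often, and Step 3 is reached for all large $k$.

For these $k$, (12) gives $\|d^k\|\le\|\nabla g(x^k)\|/\sigma$. Along a subsequence we therefore have $(x^k,d^k)\to(\bar x,\bar d)$, where
$$s:=\langle\nabla g(\bar x),\bar d\rangle\le-\sigma\|\nabla g(\bar x)\|^2<0.$$
As $\delta<1$, some power $\lambda$ of $\omega$ satisfies $g(\bar x+\lambda\bar d)-g(\bar x)<\delta\lambda s$. By continuity, this $\lambda$ satisfies (13) for all large $k$ in the subsequence. For such $k$ we have $\lambda_k\ge\lambda$, and hence
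$$g(x^{k+1})-g(x^k)\le\delta\lambda\langle\nabla g(x^k),d^k\rangle.$$
Passing to the limit gives $0\le\delta\lambda s<0$, a contradiction. $\square$

We now come to the main theorem. It contains Corollary 3.2 and Theorems 3.6 and 3.7 of [14].

**Theorem 3.2** *Let $X$ be a box, let $F$ be a continuously differentiable uniform P-function with modulus $\mu$, and let $x^*$ be the unique solution of VIP($F$). For every $x^0\in\Re^n$, the algorithm either terminates at $x^*$ or generates an infinite sequence with the following properties.*

*(a) We have $x^{k+1}=z^k$ for all large $k$, and $x^k\to x^*$ Q-superlinearly.*

*(b) If $J$ is Lipschitz continuous with constant $\kappa$ near $x^*$, then*

$$\|x^{k+1}-x^*\|\le\frac{\kappa}{2\mu}\|x^k-x^*\|^2\quad\text{for all large }k.$$

**Proof** By Lemmas 2.2–2.4, the algorithm can terminate only at $x^*$. Suppose it does not terminate. The iterates stay in a level set of $g$, which is bounded by Lemma 2.4. By Theorem 3.1 and Lemma 2.3, their only accumulation point is $x^*$. Hence $x^k\to x^*$.

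By (3), $L_{x^k}$ is a continuously differentiable uniform P-function with modulus $\mu$. Lemma 2.4, applied to $L_{x^k}$ in place of $F$, shows that $z^k$ exists for every $k$. Inequality (5) with $G=L_{x^k}$ and $H=F$ gives

$$\mu\|z^k-x^*\|\le\|F(x^k)+J(x^k)(x^*-x^k)-F(x^*)\|\le\eta_k\|x^k-x^*\|, \tag{14}$$

where
$$\eta_k:=\int_0^1\big\|J\big(x^k+\tau(x^*-x^k)\big)-J(x^k)\big\|\,d\tau.$$
Since $J$ is continuous, $\eta_k\to0$. In particular $z^k\to x^*$. For all large $k$, (9) and (14) now yield
$$g(z^k)\le c_2\|z^k-x^*\|^2\le\frac{c_2\eta_k^2}{c_1\mu^2}\,g(x^k)\le\zeta g(x^k).$$
So (11) holds and $x^{k+1}=z^k$, and (14) proves (a). Under the hypothesis of (b), we have $\eta_k\le\frac\kappa2\|x^k-x^*\|$ for large $k$, and (14) proves (b) as well. $\square$

## 4 Concluding Remarks

We have proved global and superlinear convergence of the hybrid Newton method for a continuously differentiable uniform P-function on a box, and quadratic convergence when the Jacobian is Lipschitz near the solution. The final step, which deduces (11) from (9), is the same as in [14]. The simplification lies in what precedes it.

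| Ingredient | In [14] | Here |
|---|---|---|
| Error of the Newton step | Regularity of $x^*$ and Josephy's theorem [8] | (5) with $G=L_{x^k}$, $H=F$ |
| Solvability of the subproblems | Josephy's theorem | Lemma 2.4 applied to $L_{x^k}$ |
| Bounded level sets | Quoted from [9] | (10) with $H=0$ |
| Lower bound in (9) | Adaptation of a proof in [9] | (10) with $H=F$ |
| Existence of $x^*$ | Taken as known | Minimizer of $g$ |

The other results that [14] imports are the formulas for $g$, the characterization of its stationary points, and the line search theorem. They are proved above as Lemmas 2.2 and 2.3 and Theorem 3.1, so no step rests on a citation.

Regularity theory can be avoided because of where the stability estimate is applied. That theory starts from the linearization at $x^*$ and needs a perturbation argument to reach the linearizations at nearby points. By (3), all linearizations of a uniform P-function share one modulus. We can therefore apply (5) directly to the subproblem that the algorithm solves, and the right-hand side is just the Taylor remainder in (14).
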